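\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\tL}{\tilde\Lambda}
\newcommand{\tR}{\tilde R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{lem}[Thm]{Lemma}
\newtheorem{cor}[Thm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\step}[1]{\smallskip\noindent{\bf #1}}

\title[The Sharp Penalty Threshold for Critical SQG]{Linear Error Estimates and the Sharp Penalty Threshold for Neural Network Solutions of the Critical SQG Equation}
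\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study non-periodic physics-informed neural networks for the periodic critical surface quasi-geostrophic (SQG) equation, with the loss of Abdo, Hu and Lin. Their theorem bounds the error by the square root of the residuals, with a constant that is exponential in a penalized Sobolev norm of the network. We prove a bound that is linear in the residuals and holds in $L^\infty_tH^s_x$. For $s\ge1$, its constant is independent of the penalized norm as long as that norm stays below a small multiple of the residuals to the power $-4$. For $s=0$ the same holds with any exponent below $4$. The exponent $4$ is sharp. We also show that the penalty cannot be deleted: without it, the loss can tend to zero while the error tends to infinity. Finally, for $s\ge 1$, we give a modified loss with no penalty that is equivalent to the error whenever it is small.
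\end{abstract}

\maketitle

\section{Introduction}

The fractional Laplacian $\Lambda=\sqrt{-\Delta}$ and the Riesz transform $R=\na\Lambda^{-1}$ determine the dissipation and the velocity in the critical surface quasi-geostrophic (SQG) equation, whose solutions are globally regular \cite{CV,CTV,KNV}. On the torus these operators act on periodic functions, and a standard neural network is not periodic. Abdo, Hu and Lin \cite{AHL} dealt with this mismatch by keeping the periodic kernels and applying them to arbitrary functions. With $Q=[-\pi,\pi]^2$, they set
\begin{equation}\label{ops}
\tL\phi(x)=P.V.\int_Q(\phi(x)-\phi(x+y))K(y)\,dy,\qquad
\tR\phi(x)=P.V.\int_Q\phi(x+y)R^*(y)\,dy,
\end{equation}
where
\[
K(y)=\frac1{2\pi}\sum_{k\in\ZZ^2}\frac1{|y-2\pi k|^3},\qquad
R^*(y)=\frac{y}{2\pi|y|^3}+\sum_{k\ne0}\Big(\frac{y+2\pi k}{2\pi|y+2\pi k|^3}-\frac{k}{|2\pi k|^3}\Big).
\]
On periodic functions, $\tL=\Lambda$ and $\tR=R$; see \cite{AHL,CTV}.

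The loss in \cite{AHL}, called the generalization error, has the form $\cE_G^2=\cE_0^2+\lambda\cP^2$. Here $\cE_0$ collects the PDE, initial, boundary and periodicity residuals at a regularity level $s$, and the penalty $\cP$ is the $L^2_tH^{s+3}_x$ norm of the network. The main result \cite[Theorem 4.3]{AHL} bounds the $L^2_tH^s_x$ error $\cE$ by
\begin{equation}\label{old}
\cE^2\le C\,\cE_G^2\big(1+\lambda^{-1/2}\big)\exp\big(\cE_G/\sqrt\lambda\big).
\end{equation}
For every $\lambda$, the right-hand side is at least $2C\cE_0\cP e^{\cP}$. For a nonzero solution, \eqref{old} therefore gives at best $\cE\lesssim\cE_0^{1/2}$, and it deteriorates exponentially as $\cP$ grows. This raises three questions:
\begin{enumerate}
\item Is the error bounded by the first power of the residuals?
\item How large may $\cP$ be, or how small may $\lambda$ be, in such a bound?
\item Can the penalty be removed?
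\end{enumerate}

We answer them for the same loss. Let $\cE_\infty$ be the error in the stronger norm of $L^\infty_tH^s_x$. Our main result, Theorem \ref{main}, shows that for $s\ge1$
\begin{equation}\label{new}
\cE_0^4\,(1+\cP)\le c\quad\Longrightarrow\quad \cE_\infty\le C\,\cE_0,
\end{equation}
with $c$ and $C$ independent of the network and of $\lambda$. In particular, $\cE_\infty\le C\cE_G$ whenever $C\cE_G^{10}\le\lambda\le1$. For $s=0$ the same holds with any exponents below $4$ and $10$. The proof does not use the boundary residual or the quadratic periodicity residuals. It also yields \eqref{old}, with the exponential replaced by a polynomial in $\cP$.

Theorem \ref{sharp} shows that the exponents $4$ and $10$ cannot be increased. It also provides, for every $s$, networks with $\cE_0\to0$ and $\cE\to\infty$. So the penalty cannot simply be deleted. For $s\ge1$ it can be replaced by residuals that vanish at the exact solution, and the resulting loss is then equivalent to the error (Theorem \ref{free}).

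The main difficulty in \eqref{new} is that the dissipation controls half a derivative, which is just too little to take traces on $\pa Q$. The boundary terms in the energy identity thus cannot be absorbed. We treat the lack of periodicity as a force in $L^2_tB^{-1/2}_{2,\infty}$ and prove an endpoint estimate for the response to this force. The counterexamples use the fact that $\tR$ sees the network outside $Q$. Values placed there for a short time cost little in the loss, but they make the velocity point into $Q$ along two opposite sides. These sides then act as a source, which amplifies a small initial error.

The penalty in \cite{AHL} goes back to Biswas, Tian and Ulusoy \cite{BTU}, and a square root loss also appears in the Navier--Stokes estimates of De Ryck, Jagtap and Mishra \cite{DJM}. Later work on fractional equations avoids the mismatch by changing the approximating functions. Abdo, Chai, Hu and Yang \cite{ACHY} mollify the network spectrally on a bounded domain, and Abdo, Chai, Germany, Hu and Yang \cite{ACGHY} use exactly periodic architectures. The fractional equations in these papers are advection--diffusion equations, and we know of no earlier improvement of \eqref{old}. Equivalence of loss and error is a known principle for linear problems \cite{SZK}. Examples with small loss and large error were found for other equations, by other mechanisms, in \cite{KSCL,WLHW}.

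Several of our tools are borrowed. The dyadic estimates follow the usual scheme for transport--diffusion equations \cite{AH,BCD}, and the continuity arguments are of the kind used for robustness of regularity \cite{CCRT}. Functions of the form $x_2a(x_1)$ were used for SQG by Castro and C\'ordoba \cite{CC}. It is also known that, for diffusion of order one, the size of a bounded drift affects regularity exponents \cite{FR,Sil}.

Section \ref{S2} fixes notation. Section \ref{S3} contains the estimates for $\tL$ and $\tR$. Section \ref{S4} proves the error estimates and their sharpness. The one-dimensional profile used in the counterexamples is constructed in Appendix \ref{AP}.

\section{Functional Spaces}\label{S2}

We distinguish the boxes $nQ=[-n\pi,n\pi]^2$ from the torus $\TT^2=\RR^2/(2\pi\ZZ)^2$. The space $H^\gamma(nQ)$ consists of restrictions of functions in $H^\gamma(\RR^2)$, and $H^\gamma(\TT^2)$ consists of periodic functions. For an integer $k$, the norm of an element of $H^k(\TT^2)$ is its $H^k(Q)$ norm. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$, $(\cdot,\cdot)$ for the inner product of $L^2(Q)$, and $L^p_tZ$ for $L^p(0,t;Z)$. Positive constants $c,C$ may change from line to line.

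The periodic extension of $g|_Q$ is denoted by $\bar g$. It generally jumps across $\pa Q$. For $n\in\ZZ^2$ we put $[g]_n=g(\cdot+2\pi n)-g$, and we measure the lack of periodicity by
\[
\rho_k(g)=\sum_{i=1}^2\big\|[g]_{e_i}\big\|_{H^k(2Q\cap\{x_i\le0\})},\qquad k=0,1,2,\dots
\]
This quantity involves only $g|_{2Q}$, and it is unchanged when a periodic function is added to $g$.

Let $S_j$, $j\ge0$, be the usual smooth Fourier cutoffs, with symbols equal to $1$ for $|\xi|\le2^j$ and to $0$ for $|\xi|\ge2^{j+1}$. Let $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. Our energy norm is
\[
\|g\|_{X_t}=\|g\|_{L^\infty_tL^2(Q)}+\sup_{j\ge0}2^{j/2}\|\Delta_j\bar g\|_{L^2_tL^2(Q)}.
\]
Unlike the norm of $L^2_tH^{1/2}(\TT^2)$, it allows $\bar g$ to jump. Summing over $j$ gives
\begin{equation}\label{Xemb}
\|\bar g\|_{L^2_tH^\gamma(\TT^2)}\le C_\gamma\|g\|_{X_t},\qquad 0\le\gamma<\tfrac12 .
\end{equation}

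\section{Properties of the Operators $\tL$ and $\tR$}\label{S3}

Fix $\chi\in C_c^\infty((-2\pi,2\pi)^2)$ with $\sum_{n\in\ZZ^2}\chi(\cdot+2\pi n)=1$. To a function $\phi$ on $2Q$ we associate the periodic function $\Pi\phi=\sum_n(\chi\phi)(\cdot+2\pi n)$, which is as regular as $\phi$.

\begin{lem}\label{basic}
Let $k\ge0$ be an integer, $\gamma\ge0$ and $1<p<\infty$.
\begin{enumerate}[label=\textbf{(P\arabic*)}]
\item\label{P1} The maps $\tL:H^{k+1}(2Q)\to H^k(Q)$, $\tR:H^\gamma(2Q)\to H^\gamma(Q)$ and $\tR:L^p(2Q)\to L^p(Q)$ are bounded and commute with derivatives.
\item\label{P2} $\|\phi-\Pi\phi\|_{H^k(2Q)}\le C\rho_k(\phi)$ and $\|\phi\|_{H^k(2Q)}\le C\big(\|\phi\|_{H^k(Q)}+\rho_k(\phi)\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
On $\RR^2$, the operator $\tL$ has the symbol $\int_Q(1-\cos(y\cdot\xi))K(y)\,dy$. This is at most $C|\xi|$, since $0\le K\le C|y|^{-3}$ on $Q$. The kernel of $\tR$ is the Riesz kernel restricted to $|y|<\pi$, plus a bounded function of compact support. So $\tR$ is a Fourier multiplier bounded on $L^p(\RR^2)$ \cite[Chapter II]{Stein}. The values of both operators on $Q$ depend only on $\phi|_{2Q}$, and \ref{P1} follows by extension.

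We have $\phi-\Pi\phi=-\sum_n\chi(\cdot+2\pi n)[\phi]_n$. At a point $x\in2Q$, only those $n$ with $x+2\pi n$ in the interior of $2Q$ contribute. Such a point is reached from $x$ by at most two steps $\pm2\pi e_i$ within $2Q$. This gives the first bound in \ref{P2}. The second follows because $\Pi\phi$ is periodic.
\end{proof}

We next collect four dyadic estimates. The second is the generalized Bernstein inequality \cite{CMZ,Li}, and the third is a standard commutator bound \cite[Chapter 2]{BCD}. We include their short proofs; that of the second is a variant of Li's argument.

\begin{lem}\label{dyadic}
Let $2\le p<\infty$ and $\sigma=\frac1{2(p-1)}$.
\begin{enumerate}[label=\textbf{(D\arabic*)}]
\item\label{D1} $\|\Delta_j\bar g\|_p\le C2^{-\sigma j}\|g\|_{H^1(Q)}$.
\item\label{D2} If $j\ge1$ and $g$ is in the range of $\Delta_j$, then $(\Lambda g,|g|^{p-2}g)\ge c2^j\|g\|_p^p$.
\item\label{D3} If $u$ and $g$ are periodic and $\na\cdot u=0$, then
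\[
\|[\Delta_j,u\cdot\na]\Delta_kg\|_p\le C2^{-|j-k|}\|\na u\|_\infty\|\Delta_kg\|_p.
\]
\item\label{D4} If $m$ is an integer, $1\le\gamma<m$ and $M\ge1$, then
\[
\|g\|_{L^2_tH^\gamma(Q)}\le C\big(M^{\gamma-1/2}\|g\|_{X_t}+M^{\gamma-m}\|g\|_{L^2_tH^m(Q)}\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
\ref{D1}: We have $\|\bar g(\cdot+y)-\bar g\|_2\le C|y|^{1/2}\|g\|_{H^1(Q)}$. It suffices to check this for $|y|\le1$ parallel to an axis. Where $x$ and $x+y$ both lie in $Q$, integrate $\na g$. The rest of $Q$ is a strip of width $|y|$, where we use the trace inequality on parallel segments. For $j\ge1$, $\Delta_j$ is convolution with a Schwartz function of mean zero at scale $2^{-j}$, and the case $p=2$ follows. For $p>2$, interpolate with $\|\Delta_j\bar g\|_{2p}\le C\|g\|_{H^1(Q)}$.

\smallskip\noindent\ref{D2}: With $G=|g|^{p-2}g$,
\[
(\Lambda g,G)=\frac1{4\pi}\int_Q\int_{\RR^2}\frac{(g(x)-g(x+y))(G(x)-G(x+y))}{|y|^3}\,dy\,dx,
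\]
and the numerator is nonnegative. Take an even Schwartz function $\varphi\ge0$ of integral one, with Fourier support in $|\xi|<1/2$. Put $\varphi_j=2^{2j}\varphi(2^j\cdot)$. Then $|y|^{-3}\ge c2^j\varphi_j(y)$ and $\varphi_j*g=0$. Hence $(\Lambda g,G)\ge c2^j(g-\varphi_j*g,G)=c2^j\|g\|_p^p$.

\smallskip\noindent\ref{D3}: For $|j-k|\le4$, use $\|[\Delta_j,u]\|_{L^p\to L^p}\le C2^{-j}\|\na u\|_\infty$ and Bernstein's inequality. Otherwise let $n=\max(j,k)$ and $u'=u-S_{n-4}u$, so that $\|u'\|_\infty\le C2^{-n}\|\na u\|_\infty$. By the Fourier supports, the commutator equals $\Delta_j(u'\cdot\na\Delta_kg)=\Delta_j\na\cdot(u'\Delta_kg)$. Use the first form if $k<j$ and the second if $k>j$.

\smallskip\noindent\ref{D4}: Let $2^J\le M<2^{J+1}$, $g_1=S_J\bar g$ and $g_2=g-g_1$. Summing geometric series gives $\|g_1\|_{L^2_tH^k(\TT^2)}\le CM^{k-1/2}\|g\|_{X_t}$ for $k\in\{\gamma,m\}$, and $\|g_2\|_{L^2_tL^2(Q)}\le CM^{-1/2}\|g\|_{X_t}$. Now apply $\|g_2\|_{H^\gamma(Q)}\le C(M^\gamma\|g_2\|_2+M^{\gamma-m}\|g_2\|_{H^m(Q)})$.
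\end{proof}

The next theorem replaces the lower bound for $(\phi,\tL\phi)$ in \cite[Theorem 3.1]{AHL}. It is linear in the periodicity defect and uses no time derivative of that defect.

\begin{Thm}\label{linear}
Let $u\in L^\infty_TH^2(\TT^2)\cap L^1_TW^{1,\infty}(\TT^2)$ be divergence-free. Suppose that $\phi\in L^2_TH^1(2Q)$, $\pa_t\phi\in L^2_TL^2(Q)$, and
\[
\pa_t\phi+u\cdot\na\phi+\tL\phi=f\quad\text{in }(0,T)\times Q .
\]
Put $\kappa(t)=\rho_1(\phi(t))$. Then $\phi=z+\zeta$ on $(0,T)\times Q$, where for all $t\le T$ and $2\le p<\infty$,
\begin{align}
\|\zeta\|_{X_t}+\|\zeta\|_{L^2_tL^p(Q)}&\le C\|\kappa\|_{L^2(0,t)},\label{zeta}\\
\|z\|_{X_t}^2&\le C\Big(\|\phi(0)\|_2^2+\|\kappa\|_{L^2(0,t)}^2+\int_0^t|(f,z)|\,d\tau\Big).\label{z}
\end{align}
The constants depend only on $T$, $p$ and the stated norms of $u$. In particular,
\begin{equation}\label{lin}
\|\phi\|_{X_t}\le C\big(\|\phi(0)\|_2+\|\kappa\|_{L^2(0,t)}+\|f\|_{L^1_tL^2(Q)}\big).
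\end{equation}
\end{Thm}

\begin{proof}
\step{Step 1. The decomposition.} For periodic $g$, let $\cA g=\na\cdot(ug)+\Lambda g$. Put $d=\phi-\Pi\phi$. On $Q$ we have
\[
\pa_t\phi+\cA\Pi\phi=F:=f-u\cdot\na d-\tL d,
\]
and $\|F-f\|_2\le C\kappa$ by Lemma \ref{basic}. Every term belongs to $L^2_TL^2(Q)$, so we may extend the identity periodically. Since $\Pi\phi=\bar\phi-\bar d$, we obtain
\[
\pa_t\bar\phi+\cA\bar\phi=\bar F+\cA\bar d
\]
in the sense of distributions on $(0,T)\times\TT^2$.

The operator $\cA$ is bounded from $H^{1/2}(\TT^2)$ to $H^{-1/2}(\TT^2)$, and $\langle\cA g,g\rangle=\|\Lambda^{1/2}g\|_2^2$. The Galerkin method gives a solution $z\in C([0,T];L^2)\cap L^2_TH^{1/2}(\TT^2)$ of $\pa_tz+\cA z=\bar F$ with $z(0)=\bar\phi(0)$. Its energy identity yields \eqref{z}. The remainder $\zeta=\bar\phi-z$ belongs to $C([0,T];L^2)$ and solves
\[
\pa_t\zeta+\cA\zeta=\cA\bar d,\qquad\zeta(0)=0 .
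\]

\step{Step 2. Dyadic inequalities.} Fix $p$, let $\sigma=\frac1{2(p-1)}$, and put $a_j=\|\Delta_j\zeta\|_p$ and $\beta=1+\|\na u\|_\infty$. Since $\|ud\|_{H^1(Q)}+\|d\|_{H^1(Q)}\le C\kappa$, \ref{D1} gives
\[
\|\Delta_j\cA\bar d\|_p\le C2^{(1-\sigma)j}\kappa .
\]
Apply $\Delta_j$ to the equation for $\zeta$ and test with $|\Delta_j\zeta|^{p-2}\Delta_j\zeta$. By \ref{D2} and \ref{D3},
\[
a_j'+c2^ja_j\le C2^{(1-\sigma)j}\kappa+C\beta\sum_k2^{-|j-k|}a_k .
\]
For $j=0$, we have added $ca_0$ to both sides. Thus
\begin{equation}\label{duh}
a_j(t)\le y_j(t)+C\int_0^te^{-c2^j(t-\tau)}\beta\sum_k2^{-|j-k|}a_k\,d\tau,
\end{equation}
where $y_j(t)=C2^{(1-\sigma)j}\int_0^te^{-c2^j(t-\tau)}\kappa(\tau)\,d\tau$.

\step{Step 3. Summation.} Write $|a|_r=\|(2^{-rj}a_j)_j\|_{\ell^2}$ and take $r=\frac12-\sigma$. The Gram matrix of the functions $2^{j/2}e^{-c2^j\tau}$ in $L^2(0,\infty)$ has entries at most $C2^{-|j-k|/2}$. It is therefore bounded on $\ell^2$, so these functions satisfy Bessel's inequality up to a constant. This means that
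\[
|y(t)|_r\le C\|\kappa\|_{L^2(0,t)} .
\]
Let $Va$ be the last term of \eqref{duh} with the exponential replaced by $1$. The operator $V$ preserves order. For each $r'\in[0,1)$, the norm of $V^n$ with respect to $\sup_{[0,t]}|\cdot|_{r'}$ is at most $(C_{r'}\|\beta\|_{L^1(0,T)})^n/n!$. By Bernstein's inequality, $\sup_{[0,t]}|a|_{r'}$ is finite when $1-\frac2p<r'<1$, so $V^na\to0$. Iterating $a\le y+Va$ now gives $a\le\sum_nV^ny$. Hence
\begin{equation}\label{ar}
\sup_{[0,t]}|a|_r\le C\|\kappa\|_{L^2(0,t)} .
\end{equation}
Insert this in \eqref{duh} and apply Young's convolution inequality in time:
\begin{equation}\label{aj}
\|a_j\|_{L^2(0,t)}\le C\big(2^{-\sigma j}+2^{-j/2}2^{rj}\|\beta\|_{L^1(0,T)}\big)\|\kappa\|_{L^2(0,t)}\le C2^{-\sigma j}\|\kappa\|_{L^2(0,t)} .
\end{equation}
Summing \eqref{aj} over $j$ bounds $\zeta$ in $L^2_tL^p$. When $p=2$, we have $\sigma=\frac12$ and $r=0$, so \eqref{ar} and \eqref{aj} bound $\zeta$ in $X_t$. This proves \eqref{zeta}. Estimate \eqref{lin} follows from \eqref{zeta} and \eqref{z}.
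\end{proof}

At the $L^2$ level we also need a substitute for the periodic cancellation $(R^\perp w\cdot\na w,w)=0$. Here $R^\perp=(-R_2,R_1)$, and $\tR^\perp$ is defined in the same way.

\begin{lem}\label{tri}
Let $1<\gamma<2$ and $p=2/(\gamma-1)$. If $w\in H^\gamma(2Q)$ and $w=z+\zeta$ on $Q$ with $\zeta\in L^p(Q)$, then
\[
|(\tR^\perp w\cdot\na w,z)|\le C\|w\|_{H^\gamma(Q)}\big(\|w\|_2+\|z\|_2\big)\big(\rho_1(w)+\|\zeta\|_p\big).
\]
\end{lem}

\begin{proof}
Let $\frac1r=\frac12-\frac1p$, so that $H^{\gamma-1}(Q)\subset L^r(Q)$. Put $\kappa=\rho_1(w)$, $W=\Pi w$, $d=w-W$ and $U=R^\perp\bar w$. Then
\[
(\tR^\perp w\cdot\na w,z)=(\tR^\perp(w-\bar w)\cdot\na w,z)-(U\cdot\na w,\zeta)+(U\cdot\na w,w).
\]
Since $w-\bar w=d-\bar d$, we have $\|w-\bar w\|_{L^p(2Q)}\le C\kappa$. By \ref{P1}, the first two terms are bounded by $C\|\na w\|_r(\kappa\|z\|_2+\|w\|_2\|\zeta\|_p)$.

For the third term, suppose first that $\kappa\ge\|w\|_{H^1(Q)}$. Then
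\[
|(U\cdot\na w,w)|\le\|U\|_2\|\na w\|_r\|w\|_p\le C\kappa\|w\|_2\|w\|_{H^\gamma(Q)} .
\]
Otherwise $\|W\|_{H^1(Q)}\le C\|w\|_{H^1(Q)}$. As $U$ and $W$ are periodic and $U$ is divergence-free, $(U\cdot\na W,W)=0$. Therefore
\[
|(U\cdot\na w,w)|=|(U\cdot\na w,d)+(U\cdot\na d,W)|\le C\kappa\|U\|_r\|w\|_{H^1(Q)}\le C\kappa\|w\|_{H^{\gamma-1}(Q)}\|w\|_{H^1(Q)} .
\]
By interpolation, this is again at most $C\kappa\|w\|_2\|w\|_{H^\gamma(Q)}$.
\end{proof}

\section{Applications to the Critical SQG Equation}\label{S4}

Fix $T>0$ and let $\psi$ solve
\begin{equation}\label{SQG}
\pa_t\psi+u\cdot\na\psi+\Lambda\psi=0,\qquad u=R^\perp\psi,\qquad\psi(0)=\psi_0
\end{equation}
on $\TT^2$, where $\psi_0$ has mean zero. If $\psi_0\in H^n(\TT^2)$ for an integer $n\ge2$, then there is a unique solution with
\begin{equation}\label{reg}
\psi\in L^\infty_TH^n(\TT^2)\cap L^2_TH^{n+1/2}(\TT^2);
\end{equation}
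see \cite[Theorem 4.5]{CTV} and \cite[Theorem A.2]{AHL}. Constants in this section may depend on $T$, on the exponents in each statement, and on $\psi$. They do not depend on the network or on $\lambda$.

\subsection{Physics-Informed Neural Networks (PINNs)}

By a network we mean a feedforward network $v=v(t,x)$ with $\tanh$ activation. Our upper bounds use only that $v$ is smooth. The PDE residual of $v$ is
\[
\cR=\pa_tv+\tR^\perp v\cdot\na v+\tL v\quad\text{on }[0,T]\times Q .
\]
Fix an integer $s\ge0$. The unpenalized part of the loss in \cite{AHL} is
\[
\cE_0^2=\|\cR\|_{L^2_TH^s(Q)}^2+\|v(0)-\psi_0\|_{H^s(Q)}^2+\int_0^T(\mathcal B+\mathcal D)\,dt,
\]
with the boundary and periodicity terms
\begin{align*}
\mathcal B&=\sum_{i=1}^2\sum_{|\alpha|\le s}\big\|[D^\alpha v]_{e_i}\big\|^2_{L^2(Q\cap\{x_i=-\pi\})},\\
\mathcal D&=\sum_{|n|_\infty\le2}\big\|[v]_n\big\|^2_{H^s(2Q)}+\sum_{i=1}^2\Big(\big\|[v]_{e_i}\big\|^2_{H^{s+1}(2Q)}+\sum_{|\alpha|\le s}\big\|[(D^\alpha v)^2]_{e_i}\big\|^2_{H^1(2Q)}\Big).
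\end{align*}
For an integer $m\ge2$, let $\cP_m=\|v\|_{L^2_TH^{s+m}(Q)}$. The generalization error of \cite{AHL} is
\[
\cE_G=(\cE_0^2+\lambda\cP_3^2)^{1/2}.
\]
Our upper bounds need only the reduced loss
\[
\cL=\|\cR\|_{L^2_TH^s(Q)}+\|v(0)-\psi_0\|_{H^s(Q)}+\|\rho_{s+1}(v)\|_{L^2(0,T)}\le C\cE_0 .
\]
The total error and its counterpart with a supremum in time are
\[
\cE=\|v-\psi\|_{L^2_TH^s(Q)},\qquad\cE_\infty=\|v-\psi\|_{L^\infty_TH^s(Q)},
\]
so that $\cE\le\sqrt T\,\cE_\infty$.

\subsection{Error Estimates}

The following is our main result. The setting of \cite{AHL} is the case $m=3$. The case $m=2$ requires one derivative less of both the datum and the network.

\begin{Thm}\label{main}
Let $s\ge0$ and $m\ge2$ be integers, and let $\psi_0\in H^{s+m}(\TT^2)$. Let $0<q\le2m-2$, with $q<2m-2$ if $s=0$. There are $c_*,C>0$ such that every smooth $v$ with
\begin{equation}\label{hyp}
\cL\,(1+\cP_m)^{1/q}\le c_*
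\end{equation}
satisfies
\begin{equation}\label{concl}
\cE_\infty\le\sum_{|\alpha|\le s}\|D^\alpha(v-\psi)\|_{X_T}\le C\cL .
\end{equation}
Moreover, every smooth $v$, with no smallness assumption, satisfies
\begin{equation}\label{uncond}
\cE\le C\cL\,(1+\cP_m)^{1+1/q}.
\end{equation}
The constants depend on $\psi$ only through the norms in \eqref{reg} with $n=s+m$.
\end{Thm}

\begin{proof}
\step{Step 1. The error equation.} Let $w=v-\psi$, $\cN=\tR^\perp w\cdot\na w$ and
\[
E(t)=\sum_{|\alpha|\le s}\|D^\alpha w\|_{X_t}.
\]
The function $E$ is nondecreasing and $E(0)\le C\cL$. It is continuous by \ref{D1} with $p=2$. On $Q$ we have
\begin{equation}\label{weq}
\pa_tw+u\cdot\na w+\tL w=\cR-\tR^\perp w\cdot\na\psi-\cN .
\end{equation}
For $|\alpha|\le s$, Theorem \ref{linear} thus applies to $\phi=D^\alpha w$, with $\|\kappa\|_{L^2(0,T)}\le C\cL$ and $f=f_\alpha-D^\alpha\cN$, where
\[
f_\alpha=D^\alpha\cR-D^\alpha(\tR^\perp w\cdot\na\psi)-[D^\alpha,u\cdot\na]w .
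\]
The function $b=\|\psi\|_{H^{s+5/2}(\TT^2)}$ belongs to $L^2(0,T)$ and controls $\psi$ and $u$ in $W^{s+1,\infty}$. By Lemma \ref{basic}, $\|f_\alpha\|_2\le\|\cR\|_{H^s(Q)}+Cb\,(\|w\|_{H^s(Q)}+\rho_s(v))$. Hence
\begin{equation}\label{fa}
\|f_\alpha\|_{L^1_tL^2(Q)}\le C\cL+C\int_0^tbE\,d\tau .
\end{equation}
Also, \ref{D4} gives, for $1\le\gamma<2$ and all $M\ge1$,
\begin{equation}\label{int}
\|w\|_{L^2_tH^{s+\gamma}(Q)}\le C\big(M^{\gamma-1/2}E(t)+M^{\gamma-m}(1+\cP_m)\big).
\end{equation}

\step{Step 2. The case $s\ge1$.} Write $w=W+d$ with $W=\Pi w$. By \ref{P2}, $\|d\|_{L^2_TH^{s+1}(2Q)}\le C\cL$. For $|\alpha|\le s$ we have $D^\alpha W=\overline{D^\alpha w}-\overline{D^\alpha d}$. So \eqref{Xemb} and \ref{D1} imply
\[
\|w\|_{L^2_tH^{s+1/4}(2Q)}\le C(E(t)+\cL).
\]
Since $s+\frac14>1$, multiplication is bounded from $H^{s+1/4}(Q)\times H^s(Q)$ to $H^s(Q)$. With \ref{P1}, this gives
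\[
\|\cN\|_{L^1_tH^s(Q)}\le C(E(t)+\cL)\|w\|_{L^2_tH^{s+1}(Q)} .
\]
The right-hand side is nondecreasing in $t$. We combine this with \eqref{lin} and \eqref{fa}, apply Gronwall's inequality, and then use \eqref{int} with $\gamma=1$. For some $C_0\ge1$ we obtain $E(0)\le C_0\cL$ and
\[
E(t)\le C_0\cL+C_0(E(t)+\cL)\big(M^{1/2}E(t)+M^{1-m}(1+\cP_m)\big).
\]
Choose $M=(8C_0(1+\cP_m))^{1/(m-1)}$ and put $E_*=(8C_0M^{1/2})^{-1}$. If $E(t)\le E_*$, then $E(t)\le C_0\cL+\frac14(E(t)+\cL)$, and so $E(t)\le2C_0\cL$. Since $q\le2m-2$, assumption \eqref{hyp} with $c_*$ small gives $2C_0\cL\le E_*/2$. By continuity, $E$ never reaches $E_*$, and \eqref{concl} follows.

\step{Step 3. The case $s=0$.} Since $q<2m-2$, we can choose $\gamma\in(1,2)$ with $(m-\gamma)/(\gamma-\frac12)\ge q$. Let $w=z+\zeta$ be the decomposition of Theorem \ref{linear}, and put $Z(t)=\|z\|_{X_t}+\cL$. By \eqref{zeta}, $E\le CZ$. Lemma \ref{tri} and \eqref{zeta} give
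\[
\int_0^t|(\cN,z)|\,d\tau\le CZ(t)\,\cL\,\|w\|_{L^2_tH^\gamma(Q)} .
\]
By \eqref{z} and \eqref{fa},
\[
Z(t)^2\le CZ(t)\Big(\cL+\int_0^tbE\,d\tau+\cL\|w\|_{L^2_tH^\gamma(Q)}\Big).
\]
Gronwall's inequality yields $E(T)\le C\cL(1+\|w\|_{L^2_TH^\gamma(Q)})$. Taking $M=(1+\cP_m)^{1/(m-\gamma)}$ in \eqref{int}, we get
\[
E(T)\le C\cL+C\cL(1+\cP_m)^{1/q}E(T).
\]
For small $c_*$ the last term is absorbed, which proves \eqref{concl}.

\step{Step 4. The unconditional bound.} If \eqref{hyp} holds, then \eqref{uncond} follows from \eqref{concl}. If it fails, then $\cE\le C(1+\cP_m)\le Cc_*^{-1}\cL(1+\cP_m)^{1+1/q}$.
\end{proof}

The first power of $\cL$ in \eqref{concl} is optimal, as one sees by adding a small constant to a smooth solution. With $m=3$ and $q=2$, \eqref{uncond} gives $\cE^2\le C\cE_0^2(1+\cP_3)^3$. This implies \eqref{old}, because $\cP_3\le\cE_G/\sqrt\lambda$. In terms of the penalty weight, the theorem reads as follows.

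\begin{cor}\label{weight}
Let $\psi_0\in H^{s+3}(\TT^2)$ and $2<\nu\le10$, with $\nu<10$ if $s=0$. There are $c,C>0$ such that, if $0<\lambda\le1$ and $\cE_G^\nu\le c\lambda$, then $\cE_\infty\le C\cE_0\le C\cE_G$.
\end{cor}

\begin{proof}
With $q=\frac\nu2-1$, we have $\cL^q(1+\cP_3)\le C(\cE_G^q+\cE_G^{q+1}\lambda^{-1/2})\le C(c^{q/\nu}+c^{1/2})$. So \eqref{hyp} holds for small $c$.
\end{proof}

To obtain convergence rates we use the same approximation result as \cite{AHL}.

\begin{lem}[{\cite[Lemma A.1]{HLRT}; see also \cite[Lemma 4.1]{AHL}}]\label{approx}
Let $\Omega$ be a box and $F\in H^n(\Omega)$. For each integer $N>5$ there is a network $F_N$ such that $\|F-F_N\|_{H^k(\Omega)}\le C(1+\ln^kN)N^{k-n}$ for $k=0,\dots,n-1$, with $C$ independent of $N$.
\end{lem}

\begin{cor}\label{rate}
Let $n\ge s+4$ be an integer, $\psi_0\in H^n(\TT^2)$ and $\epsilon_N=(\ln N)^{s+1}N^{-(n-s-1)}$. Then $\psi\in H^n(\Omega)$ for $\Omega=[0,T]\times6Q$. Let $\psi_N$ be the network given by Lemma \ref{approx}. If $N$ is large and $\epsilon_N^9\le\lambda\le\epsilon_N^2$, then $\cE_G[\psi_N]\le C\epsilon_N$, and every network $v$ with $\cE_G[v]\le2\cE_G[\psi_N]$ satisfies $\cE_\infty[v]\le C\epsilon_N$.
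\end{cor}

\begin{proof}
We have $\pa_t^k\psi\in L^\infty_TH^{n-k}(\TT^2)$ for $k\le n$. This follows by induction from \eqref{SQG} in divergence form and the inclusion $H^{n-j}\cdot H^{n-k+j}\subset H^{n-k}$ for $0\le j\le k<n$. Thus $\psi\in H^n(\Omega)$.

The difference $w=\psi_N-\psi$ satisfies $\|w\|_{H^{s+1}(\Omega)}\le C\epsilon_N$ and $\|w\|_{H^{s+3}(\Omega)}\le C$. In particular, $\cP_3\le C$ and $w$ is bounded in $L^\infty_TH^{s+2}(6Q)$. By \eqref{weq} and \ref{P1}, $\|\cR\|_{L^2_TH^s(Q)}\le C\epsilon_N$. The other terms of $\cE_0$ are $O(\epsilon_N)$ by the trace theorem, the periodicity of $\psi$, and the identity
\[
[(D^\alpha\psi_N)^2]_{e_i}=[D^\alpha w\,(2D^\alpha\psi+D^\alpha w)]_{e_i}.
\]
So $\cE_G[\psi_N]\le C\epsilon_N$, and Corollary \ref{weight} applies to $v$ with $\nu=19/2$.
\end{proof}

For comparison, Theorems 4.2 and 4.3 of \cite{AHL} together require $n\ge s+7$. Their proofs give $\cE\lesssim N^{-(n-s-6)/2}$ up to logarithms.

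For $s\ge1$, the penalty can be traded for a time derivative of the periodicity defect and a slightly stronger initial residual. Define
\begin{align*}
\cL^*&=\|\cR\|_{L^2_TH^s(Q)}+\|v(0)-\psi_0\|_{H^{s+1/2}(2Q)}+\|\rho_{s+1}(v)+\rho_s(\pa_tv)\|_{L^2(0,T)},\\
\|w\|_Y&=\|w\|_{L^2_TH^{s+1}(2Q)}+\|\pa_tw\|_{L^2_TH^s(2Q)} .
\end{align*}

\begin{Thm}\label{free}
Let $s\ge1$ and $\psi_0\in H^{s+2}(\TT^2)$. There are $c,C>0$ such that every smooth $v$ with $\cL^*\le c$ satisfies $C^{-1}\cL^*\le\|v-\psi\|_Y\le C\cL^*$.
\end{Thm}

\begin{proof}
We keep the notation $w,W,d,b,\cN$ from the proof of Theorem \ref{main}. Recall that $Y\subset C([0,T];H^{s+1/2}(2Q))$. By \ref{P2}, $\|d\|_Y\le C\cL^*$, and hence $\|W(0)\|_{H^{s+1/2}(\TT^2)}\le C\cL^*$.

The function $F=\pa_tW+u\cdot\na W+\Lambda W$ belongs to $L^2_TH^s(\TT^2)$, so its norm can be computed on $Q$. There, by \eqref{weq},
\[
F=\cR-\tR^\perp w\cdot\na\psi-\cN-(\pa_t+u\cdot\na+\tL)d,
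\]
and $\|\cN\|_{H^s(Q)}\le C\|w\|_{H^{s+1/2}(2Q)}\|w\|_{H^{s+1}(Q)}$. Let $J=(1-\Delta)^{(2s+1)/4}$. The standard commutator bound $\|[J,u\cdot\na]W\|_2\le Cb\|JW\|_2$ gives the periodic energy inequality
\[
\frac d{dt}\|JW\|_2^2+c\|W\|^2_{H^{s+1}(\TT^2)}\le C\|F\|^2_{H^s(Q)}+C(1+b)\|JW\|_2^2 .
\]
Put $Z(t)=\|JW\|_{L^\infty_tL^2}+\|W\|_{L^2_tH^{s+1}(\TT^2)}$. Since $b\in L^2(0,T)$, Gronwall's inequality yields $Z\le C\cL^*+C(Z+\cL^*)^2$. By continuity, $Z(T)\le C\cL^*$ when $\cL^*$ is small. The definition of $F$ then bounds $\pa_tW$, so $\|w\|_Y\le C\cL^*$. Conversely, \eqref{weq} and \ref{P1} give $\cL^*\le C(\|w\|_Y+\|w\|_Y^2)\le C\|w\|_Y$.
\end{proof}

\subsection{Sharpness of the Estimates}

We return to the full loss of \cite{AHL}, with all its boundary and periodicity terms.

\begin{Thm}\label{sharp}
Let $s\ge0$ be an integer. Let $\psi_0$ be any smooth periodic function of $x_1$ alone with mean zero, for instance $\psi_0=0$.
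\begin{enumerate}[label=\textbf{(S\arabic*)}]
\item\label{S1} There is a sequence of networks with $\cE_0\to0$ and $\cE\to\infty$.
\item\label{S2b} Let $m\in\{2,3\}$. For each $A>0$ there are a constant $C_A$ and a sequence of networks with
\[
\cE_0\to0,\qquad\cE_0^{2m-2}(1+\cP_m)\le C_A,\qquad\cE_\infty>A\cE_0 .
\]
\item\label{S3b} For each $A>0$ there are a constant $C_A$ and a sequence of networks and weights $\lambda\in(0,1]$ with
\[
\cE_G\to0,\qquad\cE_G^{10}\le C_A\lambda,\qquad\cE_\infty>A\cE_G .
\]
\end{enumerate}
Consequently, for $m\in\{2,3\}$, \eqref{hyp} does not imply \eqref{concl} for any $q>2m-2$, and Corollary \ref{weight} is false for every $\nu>10$.
\end{Thm}

We first show that values outside $Q$ can produce a prescribed horizontal velocity inside $Q$. Fix a smooth odd function $B$ on $\RR$ with $B=0$ on $[-1,1]$ and $B=1$ on $[2,\infty)$.

\begin{lem}\label{ghost}
There is $a\in C_c^\infty(\RR)$, supported in $\{\pi+1\le|x_1|\le2\pi+\frac12\}$, such that $\tR_2(x_2a(x_1))=B(x_1)$ on $Q$.
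\end{lem}

\begin{proof}
The kernel $R_2^*$ is even in $y_1$ and odd in $y_2$. Hence
\[
\tR_2(x_2a(x_1))=\int_{-\pi}^\pi a(x_1+y_1)\omega(y_1)\,dy_1,\qquad\omega(y_1)=\int_{-\pi}^\pi y_2R_2^*(y)\,dy_2 .
\]
The function $\omega$ is even and integrable on $[-\pi,\pi]$, and smooth away from $0$. Let $\Theta_t$ be the heat kernel of the circle, which is positive, even, and strictly decreasing on $(0,\pi)$. The identity $R=\pi^{-1/2}\int_0^\infty t^{-1/2}\na e^{t\Delta}dt$ gives
\[
R_2^*(y)=-\pi^{-1/2}\int_0^\infty t^{-1/2}\Theta_t(y_1)\Theta_t'(y_2)\,dt,\qquad y\in Q\setminus\{0\}.
\]
Therefore $\omega(\pi)>0$.

We look for an odd $a$ vanishing on $[-\pi-1,\pi+1]$. It then suffices that
\begin{equation}\label{volt}
\int_1^xa(\pi+\xi)\,\omega(\pi-x+\xi)\,d\xi=B(x),\qquad1\le x\le\pi .
\end{equation}
Both sides vanish at $x=1$, so \eqref{volt} is equivalent to
\[
\omega(\pi)a(\pi+x)-\int_1^x\omega'(\pi-x+\xi)\,a(\pi+\xi)\,d\xi=B'(x).
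\]
On $[1,\pi+\frac12]$ this is a Volterra equation of the second kind with a smooth convolution kernel. Its solution is smooth and, like $B'$, vanishes to infinite order at $x=1$. Multiply the solution by a cutoff equal to $1$ for $x\le\pi$ and to $0$ near $\pi+\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The solution is $\psi=e^{-t\Lambda}\psi_0$, and it depends only on $(t,x_1)$. We write $x$ for $x_1$ when no confusion can arise.

\step{Step 1. The construction.} Let $\varepsilon,\mu\in(0,1]$, and let $\delta$, $r_0$ and $G$ be given by Theorem \ref{profile} for this $\varepsilon$. Let $h>0$ be small in terms of $T$ and $r_0$. Below, $c$ and $C$ are independent of $\varepsilon,\mu,h$, while $C_\varepsilon$ may depend on $\varepsilon$.

The function $G^h(t,y)=\mu h^{-1}G(t/h,y/h)$ solves \eqref{model} for $0<t<h$. It satisfies
\[
\sup_t\|G^h(t)\|_{L^1(\RR)}\le\mu,\qquad\|G^h\|_{L^2((0,h)\times\RR)}\le\mu,\qquad\|G^h(0)\|_{L^2(\RR)}\le\varepsilon\mu h^{-1/2}.
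\]
Fix $\eta\in C_c^\infty((-1,1))$ with $0\le\eta\le1$ and $\eta=1$ on $[-\frac12,\frac12]$. Define a periodic function $g\ge0$ by
\[
g(t,x)=\sum_{n\in\ZZ}(\eta G^h)(t,x-(2n+1)\pi)\quad(t\le h),\qquad g(t)=e^{-(t-h)\Lambda}g(h)\quad(t\ge h).
\]
Norms of $g$ are taken over one period. Its mass is at most $\mu$ at all times. Let $I\varphi(x)=\int_0^x\varphi$ and $f=I^sg$, so that $\pa_x^sf=g$. We take
\begin{equation}\label{ansatz}
v=\psi(t,x_1)+f(t,x_1)+\vartheta(t)\,x_2a(x_1),\qquad\vartheta=\delta\mathbf 1_{[0,h]} .
\end{equation}
The last term vanishes near $Q$. So $v-\psi=f$ on $Q$, and no derivative of $\vartheta$ enters the loss. We replace $v$ by a network in Step 5.

\step{Step 2. The error and the penalty.} Let $c_n=\int_0^{2\pi}g(h,x)e^{-in(x-\pi)}dx$. By Theorem \ref{profile}, $|c_n|\le\mu$ and $\sum|c_n|^2\le C\mu^2/h$. Moreover, $g(h)$ has mass at least $\frac34\mu$ within distance $r_0h$ of $\pi$. As $\cos1>\frac12$, it follows that $|c_n|\ge\mu/8$ for $|n|\le1/(r_0h)$. The integral $\int_h^T\|g\|_{L^2}^2dt$ is comparable to $\sum|c_n|^2/(1+|n|)$. Writing $\Gamma=\sqrt{\ln(1/h)}$, we conclude that
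\begin{equation}\label{lower}
\|g\|_{L^2_TL^2}\le C\mu\Gamma,\qquad\cE\ge c\mu\Gamma,\qquad\cE_\infty\ge c\mu h^{-1/2}.
\end{equation}
For $m\in\{2,3\}$, scaling and $G\in L^\infty(0,1;H^3)$ give $\|g\|_{L^2(0,h;H^m)}+\|g(h)\|_{H^{m-1/2}}\le C_\varepsilon\mu h^{-m}$. The second of these norms controls $\|g\|_{L^2(h,T;H^m)}$. Thus
\begin{equation}\label{pen}
\cP_m\le C+C_\varepsilon\mu h^{-m}.
\end{equation}

\step{Step 3. The PDE residual.} Since $R_2^*$ is odd in $y_2$, the operator $\tR_2$ annihilates functions of $x_1$ alone. Also $\pa_2v=0$ on $Q$. By Lemma \ref{ghost},
\[
\cR=F+\vartheta\big(\tL(x_2a)-B\,\pa_x\psi\big),\qquad F=\pa_tf-\vartheta B\,\pa_xf+\tL f .
\]
The second term of $\cR$ has norm at most $C\sqrt h$ in $L^2_TH^s(Q)$.

Consider $F_0=\pa_tg-\vartheta B\,\pa_xg+\Lambda g$ on $(-\pi,\pi)$. It vanishes for $t>h$. For $t<h$, the coefficient $-B(x)$ equals $\sgn(x\mp\pi)$ on the part of the support of $g$ near $\pm\pi$. By \eqref{model}, $F_0$ is then the periodization, centered at $\pi$, of
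\[
\delta\sgn(y)\,\eta'G^h+[\Lambda,\eta]G^h .
\]
The commutator $[\Lambda,\eta]$ is bounded on $L^2(\RR)$, because $\big||\xi|-|\xi'|\big|\le|\xi-\xi'|$. For $|y|\ge2$, the kernel formula for $\Lambda$ gives $|[\Lambda,\eta]G^h|\le C\mu y^{-2}$. Hence $\|F_0\|_{L^2_TL^2}\le C\mu$. Next,
\[
\pa_x^sF=F_0-\vartheta[\pa_x^s,B]\pa_xf,
\]
and the last term is bounded in $L^2_TL^2$ by $C\|g\|_{L^2(0,h;L^2)}\le C\mu$.

To control the lower derivatives, let $0\le j<s$. Since $\pa_x^jf(t,0)=0$ and $B=0$ near $0$, we have $\pa_x^jF(t,0)=(\tL I^{s-j}g)(t,0)$. By \eqref{ops},
\[
|\pa_x^jF(t,0)|\le C\big(\|I^{s-j}g\|_{C^2([-1,1])}+\|I^{s-j}g\|_{L^\infty(-\pi,\pi)}\big)\le C\big(\|g\|_{C^1([-1,1])}+\mu\big)\le C\mu .
\]
For the last inequality, note that $g$ vanishes on $[-2,2]$ up to time $h$. Afterwards, the periodic Poisson kernel is bounded in $C^1$ away from $2\pi\ZZ$, uniformly in time. Taylor's formula now gives
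\[
\|\cR\|_{L^2_TH^s(Q)}\le C(\sqrt h+\mu).
\]

\step{Step 4. The other residuals.} The initial residual is at most $C\|g(0)\|_{L^2}\le C\varepsilon\mu h^{-1/2}$. Since $g$ is periodic with mass at most $\mu$, each difference $f(t,\cdot+2\pi n)-f(t,\cdot)$ with $|n|\le2$ is a polynomial of degree less than $s$ with coefficients $O(\mu)$. It is zero if $s=0$. So $V=\psi+f$ contributes $O(\mu)$ to the boundary residual and to the linear periodicity residuals. For the quadratic ones, write
\[
[(\pa_x^jV)^2]_{e_1}=[\pa_x^jf]_{e_1}\big(\pa_x^jV(\cdot+2\pi)+\pa_x^jV\big).
\]
This vanishes for $j=s$. For $j<s$, its norm in $L^2_TH^1(2Q)$ is at most $C\mu(1+\mu\Gamma)$, by \eqref{lower}.

Finally, $g$ vanishes near the support of $a$ for $t\le h$. So the derivatives of $V$ of order at most $s+1$ are bounded by $C$ there. All terms that contain $\vartheta x_2a$, including the cross terms in $(D^\alpha v)^2$, therefore contribute $O(\sqrt h)$. Altogether,
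\begin{equation}\label{loss}
\cE_0\le C\big(\sqrt h+\mu+\varepsilon\mu h^{-1/2}+\mu^2\Gamma\big).
\end{equation}

\step{Step 5. Passing to networks.} Fix $\varepsilon,\mu,h$. With Sobolev spaces taken over $(-6\pi,6\pi)$, the pair $(V,\vartheta)$ belongs to
\[
\big(C([0,T];H^{s+2})\cap L^2_TH^{s+3}\cap H^1(0,T;H^s)\big)\times L^4(0,T).
\]
Smooth pairs are dense in this space. For $v=V+\vartheta x_2a$, the quantities $\cE_0,\cE,\cE_\infty,\cP_2,\cP_3$ are continuous functions of the pair. They are also continuous functions of a general $v\in H^{s+4}([0,T]\times6Q)$, and every smooth function is a limit of networks in that norm by Lemma \ref{approx}. So there is a network satisfying \eqref{pen}, \eqref{loss} and the lower bounds in \eqref{lower}, with the constants changed by at most a factor of two.

\step{Step 6. Choice of parameters.} For \ref{S1}, take $\varepsilon=\sqrt h$ and $\mu=\Gamma^{-2/3}$. As $h\to0$, we get $\cE_0\le C\Gamma^{-1/3}\to0$ and $\cE\ge c\Gamma^{1/3}\to\infty$.

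For the other two statements, fix $\varepsilon$, take $\mu=h/\varepsilon$, and let $h\to0$. For small $h$,
\[
\cE_0\le C\sqrt h,\qquad\cE_\infty\ge c\,\varepsilon^{-1}\sqrt h,\qquad1+\cP_m\le C_\varepsilon h^{1-m}.
\]
Choosing $\varepsilon$ small in terms of $A$ proves \ref{S2b}. With $\lambda=C_\varepsilon^{-2}h^5$ we have $\lambda\cP_3^2\le h$. Hence $\cE_G\le C\sqrt h$ and $\cE_G^{10}\le CC_\varepsilon^2\lambda$, which proves \ref{S3b}.

If $q>2m-2$, then $\cL(1+\cP_m)^{1/q}\to0$ along each sequence in \ref{S2b}. If $\nu>10$, then $\cE_G^\nu/\lambda\to0$ along each sequence in \ref{S3b}. Since $A$ is arbitrary, the last assertion follows.
\end{proof}

\subsection{Conclusion}

The loss of \cite{AHL} controls the error linearly under a very weak penalty, and it does not control the error without one. For $s\ge1$, the threshold for the linear bound in $L^\infty_tH^s_x$ is $\lambda\sim\cE_G^{10}$. For $s=0$, the critical exponent is again $10$, but we have not decided the endpoint. We have also not determined the threshold for a linear bound on the weaker error $\cE$ alone. As in \cite{AHL}, all residuals are exact integrals, so quadrature and optimization errors are not addressed.

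\appendix

\section{A One-Dimensional Amplifying Profile}\label{AP}

In this appendix all spaces are over $\RR$, and $\Lambda=\cH\pa_y$, where $\cH$ is the Hilbert transform.

\begin{Thm}\label{profile}
There are constants $\delta\ge2$ and $r_0\ge1$ with the following property. For every $\varepsilon>0$, there is a nonnegative solution $G\in L^\infty(0,1;H^3)\cap W^{1,\infty}(0,1;H^2)$ of
\begin{equation}\label{model}
\pa_tG+\delta\sgn(y)\,\pa_yG+\Lambda G=0
\end{equation}
such that $\|G(0)\|_{L^2}\le\varepsilon$ and
\[
\sup_{0\le t\le1}\|G(t)\|_{L^1}\le1,\qquad\|G\|_{L^2(0,1;L^2)}\le1,\qquad\|G(1)\|_{L^2}\le1,\qquad\int_{-r_0}^{r_0}G(1,y)\,dy\ge\frac34 .
\]
\end{Thm}

\begin{proof}
Fix an even $\Phi\in C_c^\infty(\RR)$ that is nonincreasing on $[0,\infty)$, equals $1$ near $0$, and is positive exactly on $(-1,1)$. The function $\Lambda\Phi$ is continuous, and it is negative for $|y|\ge1$. Hence $\Lambda\Phi\le\frac\delta4\Phi$ on $\RR$ for some $\delta\ge2$, which we now fix. Put $b=\delta\sgn y$ and $G_0=\Phi(\cdot/\ell)$, where $0<\ell<1$.

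\step{Step 1. Construction of the derivative.} Let $b_n$ be smooth, odd and nondecreasing, with $b_n=b$ for $|y|\ge1/n$. Let $Y_n$ be the solution of
\[
\pa_tY_n+b_n\pa_yY_n+\Lambda Y_n=0,\qquad Y_n(0)=G_0' .
\]
It is odd, and it is smooth in time with values in every $H^k$. We have
\[
\frac d{dt}\|\pa_yY_n\|_{L^2}^2=-\int b_n'(\pa_yY_n)^2dy-2\|\Lambda^{1/2}\pa_yY_n\|_{L^2}^2\le0
\]
and $\|\pa_tY_n\|_{L^2}\le(\delta+1)\|\pa_yY_n\|_{L^2}$. The same bounds apply to the solution $\pa_tY_n$. Its initial value does not depend on $n$ for large $n$, since $G_0''=0$ near $0$. So $Y_n$ is bounded in $W^{1,\infty}(0,1;H^1)$.

Moreover, $Y_n\le0$ for $y>0$. Otherwise $Y_n$ would have a positive maximum over $[0,1]\times[0,\infty)$, at a point with $t,y>0$. There $\pa_tY_n\ge0$, $\pa_yY_n=0$ and, by oddness,
\[
\Lambda Y_n(y)=\frac1\pi\int_0^\infty\Big[(Y_n(y)-Y_n(\xi))\Big(\frac1{(y-\xi)^2}-\frac1{(y+\xi)^2}\Big)+\frac{2Y_n(y)}{(y+\xi)^2}\Big]d\xi>0,
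\]
which contradicts the equation. A weak-$*$ limit point $Y\in W^{1,\infty}(0,1;H^1)$ is therefore odd and nonpositive for $y>0$. It solves $\pa_tY+b\,\pa_yY+\Lambda Y=0$ with $Y(0)=G_0'$.

\step{Step 2. Regularity.} Let $S$ denote multiplication by $\sgn y$. The even function $Z=\pa_yY$ satisfies
\[
(1+\delta^{-1}S\cH)Z=-\delta^{-1}S\,\pa_tY .
\]
The operator $\cH$ maps even $H^1$ functions isometrically to odd ones. Odd $H^1$ functions vanish at $0$, so $S$ maps them isometrically to even $H^1$ functions. Thus $S\cH$ is an isometry both of $L^2$ and of the even subspace of $H^1$, and the right-hand side lies in that subspace. Since $\delta>1$, the Neumann series converges in both spaces, and $Z\in L^\infty(0,1;H^1)$.

Define $G(t)=G_0-\int_0^t(bY+\cH Y)\,d\tau$. Because $Y(t,0)=0$, we have $\pa_y(bY+\cH Y)=-\pa_tY$, and so $\pa_yG=Y$. Hence $G$ has the stated regularity and solves \eqref{model}. It is even, nonincreasing in $|y|$, and tends to zero at infinity uniformly in $t$. In particular $G\ge0$. Since $bY$ and $\cH Y$ are continuous, $G$ is a $C^1$ solution.

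\step{Step 3. A lower bound.} Let $r=\ell+\delta t$ and $\underline G=(\ell/r)^{1/4}\Phi(y/r)$. With $\xi=y/r$,
\[
(\pa_t+b\,\pa_y+\Lambda)\underline G=\frac{(\ell/r)^{1/4}}{r}\Big(\Lambda\Phi(\xi)-\frac\delta4\Phi(\xi)-\delta(1-|\xi|)|\Phi'(\xi)|\Big)\le0 .
\]
Also $\underline G(0)=G(0)$. At a positive maximum of $\underline G-G$, its time derivative would be nonnegative, its space derivative zero, and $\Lambda(\underline G-G)$ positive. This is impossible, so $G\ge\underline G$. In particular,
\begin{equation}\label{masslow}
\int G(1,y)\,dy\ge c\,\ell^{1/4}.
\end{equation}

\step{Step 4. The mass.} Test \eqref{model} with $\Phi_\varrho=\Phi(\cdot/\varrho)$, where $\varrho$ is so large that $\Phi_\varrho=1$ on $[-1,1]$. This gives
\begin{equation}\label{test}
\int G(t)\Phi_\varrho\,dy=M(t)+\int_0^t\!\!\int G\,(b\Phi_\varrho'-\Lambda\Phi_\varrho)\,dy\,d\tau,
\end{equation}
where
\[
M(t)=\int G_0\,dy+2\delta\int_0^tG(\tau,0)\,d\tau .
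\]
The function $b\Phi_\varrho'-\Lambda\Phi_\varrho$ is $O(\varrho^{-1/2})$ in $L^2$. Letting $\varrho\to\infty$, we find $\int G(t)\,dy=M(t)\le M(1)$. The same function is $O(\varrho^{-1})$ in $L^\infty$, so \eqref{test} yields
\[
\int_{-\varrho}^\varrho G(1,y)\,dy\ge(1-C/\varrho)M(1),
\]
with $C$ independent of $\ell$. Fix $r_0=\varrho$ so that $1-C/\varrho\ge\frac34$.

Since $G(t)$ is largest at $0$, we have $\|G(t)\|_{L^2}^2\le G(t,0)M(1)$ and $\pa_tG(t,0)=-\Lambda G(t,0)\le0$. Therefore
\[
G(1,0)\le\int_0^1G(t,0)\,dt\le M(1),
\]
and both $\|G\|_{L^2(0,1;L^2)}$ and $\|G(1)\|_{L^2}$ are at most $M(1)$. Finally, \eqref{masslow} gives $\|G_0\|_{L^2}/M(1)\le C\ell^{1/4}$. For small $\ell$, the function $G/M(1)$ has all the required properties.
\end{proof}

\end{document}
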